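# Spurious Features Are Easier to Remove than to Find: Minimax Rates for MRI with Finite Data and Invalid Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that leans on spurious features can fail once the environment changes. Huh and Baidya proved that, in linear problems, their MRI-v1 constraint removes all $d_s$ spurious features given $d_s+1$ environments in general position. That guarantee needs infinite data in every environment, and every environment must obey the model. Here we drop both requirements. Each environment may supply as few as four samples, and $k$ unknown environments may supply arbitrary data. For sub-Gaussian features we determine the minimax out-of-distribution (OOD) regret up to constant factors, and we attain it with a cross-fold version of MRI. Once the spurious subspace can be located to constant accuracy, the optimal weight on spurious features depends on $d_s$ and not on the ambient dimension. We also prove that estimating the spurious subspace and then fitting a predictor on its complement cannot attain this rate.

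## 1 Introduction

Features that predict the label in the training data need not predict it elsewhere. Invariant learning compares several training environments in order to discard such features (Arjovsky et al., 2019). Huh and Baidya (2022) proposed MRI-v1, which requires $\mathbb E_e[f(x)y]$ to be the same in all environments. Their Theorem 5.1 concerns linear predictors in a linear structural equation model (SEM). It says that this constraint sets every spurious weight to zero if there are more than $d_s$ environments with spurious moments in general position.

The count $d_s+1$ cannot be lowered in that model. However, the theorem rests on two idealizations: all moments are known exactly, and no environment disturbs the invariant features. MRI-v1 can fail when either is removed. We ask how well spurious features can be eliminated without them.

**Related Works.** Rosenfeld et al. (2021) obtained the count $d_s+1$ for IRM in a Gaussian model, and ISR-Mean (Wang et al., 2022) attains it by subspace recovery. Fewer environments suffice if covariances also vary (Chen et al., 2022; Wang et al., 2022) or if there are many classes (Wang et al., 2023). These guarantees assume infinite data and valid environments.

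The closest finite-sample results estimate a subspace. Under local regularity conditions in a Gaussian model, Zhou et al. (2026) obtain squared Frobenius error of order $d_id_s$ divided by the total sample size, where $d_i$ is the number of invariant features. Duchi et al. (2022) estimate the span of many means from products of independent samples. In the notation below, their angular error for well-conditioned means is $\sqrt{d\tau}$, with a matching lower bound. Outliers have been studied in subspace recovery (Maunu and Lerman, 2019) and in multi-task learning (Tian et al., 2023).

We borrow several tools. Our first step adapts the estimator of Duchi et al. Our correction step is a split-sample instrumental-variable equation (Angrist and Krueger, 1995; see also Schur et al., 2026). It removes a bias of the kind known for linear functionals of principal components (Koltchinskii et al., 2020). Our selection among subsets follows the resilience and redundancy principles of Steinhardt et al. (2018) and Liu et al. (2021).

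**Our Contributions.** Suppose there are $E$ environments with $n\ge4$ samples each in dimension $d$, and at most $k$ are invalid. Let $\gamma$ measure the diversity of the valid environments, and let $R$ bound the strength of spurious features at test time. Put

$$\tau=\frac1{nE\gamma}+\frac1{n^2E\gamma^2},\qquad \kappa=\frac{k}{nE\gamma}.$$

- We construct a predictor whose spurious weight is $O(\sqrt{d_s\tau+\kappa})$ as soon as $d\tau+\kappa$ is below a constant (Theorem 5.1).
- We prove that the minimax OOD regret is of order
$$\min\{1,\ d\tau+R\sqrt{d_s\tau+\kappa}\},$$
with no logarithmic gap (Theorem 5.2). For $k=0$ this covers the whole range $E>d_s$ of the original theorem. For $k>0$, both results have side conditions stated below.
- For $d_s=1$ and $k=0$, we show that every project-then-fit method leaves spurious weight $\Omega(d\tau)$ on some weakly diverse instance, where ours leaves $O(\sqrt\tau)$ (Theorem 5.3).

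## 2 Problem Formulation

The observation is $x=G_iz_i+G_sz_s\in\mathbb R^d$, with invariant features $z_i\in\mathbb R^{d_i}$ and spurious features $z_s\in\mathbb R^{d_s}$. Here $d_i,d_s\ge1$, and the unknown matrix $[G_i\ G_s]$ is invertible. Let $S$ be the range of $G_s$, let $\Pi$ be the orthogonal projector onto $S$, and let $\Pi^\perp=I-\Pi$. A predictor $w^\top x$ ignores $z_s$ exactly when $\Pi w=0$. We call $\|\Pi w\|$ its *spurious weight*.

An environment is *valid* if $(z_i,y)$ follows a fixed reference law. The conditional law of $z_s$ is unrestricted. Write

$$m_e=\mathbb E_e[xy],\qquad \mathcal L_e(w)=\tfrac12\mathbb E_e(w^\top x-y)^2 .$$

For valid environments, $m_e-m_{e'}\in S$. On $S^\perp$ they all have the same risk $\mathcal L$, whose minimizer $w^*$ is the optimal invariant predictor.

There are $E>2k$ training environments with $n$ samples each. An unknown set $V$ of $E-k$ of them is valid and supplies independent samples. The other $k$ datasets are arbitrary, subject only to being jointly independent of the samples in $V$. The bound $k$ is known. A *panel* is a set $T$ of $E-2k$ training environments, and it is *clean* if $T\subseteq V$. Let $\bar m_T$ be the average of $m_e$ over $T$.

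For the finite-sample results, fix $K\ge5$ and $0<\gamma\le1$, and assume the following. The symbol $\|\cdot\|_{\psi_2}$ denotes the sub-Gaussian norm.

- **(A1)** $|y|\le1$. For $e\in V$ and unit $v$, both $v^\top(xy-m_e)$ and $v^\top(x-ym_e)$ have $\psi_2$ norm at most $K$.
- **(A2)** $\mathbb E(v^\top x)^2\ge K^{-2}$ for unit $v\in S^\perp$.
- **(A3)** Every clean panel satisfies
$$\sum_{e\in T}(m_e-\bar m_T)(m_e-\bar m_T)^\top\succeq E\gamma\,\Pi,\qquad \sum_{e\in T}m_em_e^\top\preceq K^2|T|\,I .$$

The first part of (A3) quantifies general position. It holds for some $\gamma>0$ whenever $E>d_s+2k$ and the valid spurious moments are in general position. The noise may be non-Gaussian, anisotropic and environment-dependent.

**Definition 2.1.** For $R\ge1$, the *OOD regret* of $w$ is
$$\operatorname{Reg}(w)=\sup_e\mathcal L_e(w)-\mathcal L(w^*).$$
The supremum is over all valid environments with $\mathbb E_e(v^\top x)^2\le R^2$ for every unit $v\in S$.

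The *minimax regret* $\mathfrak R$ is the infimum of the $\varepsilon$ for which some estimator $\hat w$ has $\operatorname{Reg}(\hat w)\le\varepsilon$ with probability at least $3/4$ on every instance satisfying (A1)–(A3).

Throughout, $c,C,C_0,C_1$ are positive constants depending only on $K$. The values of $c$ and $C$ may change between lines. Matrix norms are operator norms unless marked otherwise. We put $\ell=1+\log(E/k)$, with $\ell=0$ when $k=0$.

## 3 Exact vs Sampled Invariance

### 3.1 Exact moments

MRI-v1 requires $w^\top m_e$ to be constant in $e$. A single invalid environment with $m_e=0$ forces this constant to be zero. No feasible predictor then beats $w=0$ in any valid environment. With exact moments, the remedy is to allow exceptions.

**Definition 3.1.** A predictor is *$k$-trimmed MRI invariant* if $w^\top m_e$ takes a common value in at least $E-k$ training environments.

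**Proposition 3.2.** *Suppose that any $d_s+1$ or fewer of the vectors $\mathbb E_e[z_sy]$, $e\in V$, are affinely independent. If $E>d_s+2k$, then $w$ is $k$-trimmed MRI invariant exactly when $\Pi w=0$. If $E\le d_s+2k$, no method identifies $w^*$ on all such instances.*

*Proof.* If $\Pi w=0$, then $w^\top m_e$ is constant on $V$. Conversely, any $E-k$ environments include at least $E-2k>d_s$ members of $V$. Their moment differences span $S$, so a common value forces $\Pi w=0$.

For the second claim, let $\mathcal A_j$, for $j=1,2$, be the affine space of vectors in $\mathbb R^{d_s+1}\times\{0\}$ whose $j$th coordinate is $1$. Choose $k$ generic points $m_e$ in each $\mathcal A_j$, and $E-2k\le d_s$ generic points in their intersection. Let $y$ be uniform on $\{\pm1\}$ and let $x=ym_e+\mathcal N(0,I)$.

These distributions satisfy the hypothesis with $S$ equal to the direction space of either $\mathcal A_j$. In both cases $\mathcal L(w^*)=1/4$. A predictor orthogonal to both direction spaces ignores the first $d_s+1$ coordinates, so its risk is at least $1/2$. ∎

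**Remark.** For $k=0$, the first claim is the theorem of Huh and Baidya. The counting argument is an affine form of Lemma 1 of Maunu and Lerman (2019). It serves as the infinite-data baseline for our results.

### 3.2 Sampled moments

Sampling causes a separate failure, even when $k=0$. Take $d_i=d_s=1$, uniform labels $\pm1$, and $x=ym_e+\mathcal N(0,I)$, with $m_e$ alternating between $(1,0)$ and $(1,2)$. For $E\ge3$, the sample moments almost surely span the plane affinely. The hard constraint then admits only $w=0$.

A soft constraint does not repair this. Give the squared constraint weight $\mu/E$, and let $E\to\infty$ with $n$ fixed. The objective converges to
$$\tfrac12(1-w_i-w_s)^2+\tfrac12w_s^2+\tfrac12\|w\|^2+\mu\big(w_s^2+\|w\|^2/n\big).$$
For every $\mu\ge0$, its minimizer satisfies
$$\frac{w_s}{w_i}=\frac{1+2\mu/n}{2+2\mu+2\mu/n}\ge\frac1{n+1}.$$
The term $\|w\|^2/n$ comes from multiplying sampling noise by itself. Our method instead multiplies moments from independent folds.

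## 4 Methods

### 4.1 Consensus over panels

Suppose each panel $T$ produces an element $\theta_T$ of a normed space. Choose a set $W$ of $E-k$ environments that minimizes the diameter of $\{\theta_T:T\subseteq W\}$. The *consensus* is $\theta_T$ for the first panel $T\subseteq W$ in a fixed order.

**Lemma 4.1.** *If $\|\theta_T-\theta\|\le r$ for every clean panel, then the consensus is within $3r$ of $\theta$.*

*Proof.* The choice $W=V$ has diameter at most $2r$, so the minimizer does too. Also $|W\cap V|\ge E-2k$, so $W$ contains a clean panel. ∎

### 4.2 Cross-fold MRI

Split each environment into four folds of $\lfloor n/4\rfloor$ samples. Row $e$ of $X^{(j)}\in\mathbb R^{E\times d}$ is the average of $xy$ over fold $j$ of environment $e$. Let $H_T$ project $\mathbb R^E$ orthogonally onto the vectors that are supported on $T$ and sum to zero. For a confidence parameter $t\ge1$, put
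$$\beta_p=\frac{C_0}{n}\Big(\sqrt{E(p+t)}+p+t+k\ell\Big),$$
with $C_0$ from Lemma A.2.

1. **Locate.** Let $\Pi_T$ project onto the left singular vectors of $\Gamma_T=X^{(1)\top}H_TX^{(2)}$ with singular value above $\beta_d$. Let $\hat\Pi$ be the consensus, and let the columns of $\hat U$ be an orthonormal basis of its range.
2. **Fit.** Let $w_T$ be the minimum-norm least-squares fit in $\ker\hat\Pi$ to fold 1 of the environments in $T$. The *pilot* $w_0$ is the consensus.
3. **Correct.** Let $q_T$ solve
$$\hat U^\top X^{(3)\top}H_TX^{(4)}(w_0+\hat Uq)=0, \tag{1}$$
with $q_T=0$ if there is no unique solution. Let $\hat q$ be the consensus, and return $\hat w=w_0+\hat U\hat q$.

Equation (1) imposes the MRI-v1 constraint on fold 4 along a few contrasts between environments, which are learned from the other folds. The method uses neither $d_s$ nor $\gamma$. For $k=0$, it consists of one singular value decomposition, one least-squares fit and one linear solve.

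## 5 Analytic Results

### 5.1 General Linear SEM

Write $\rho_p=\sqrt{(p+t)\tau+\kappa}$.

**Theorem 5.1.** *Assume (A1)–(A3), $n\ge4$, $\kappa\ell^2\le1$ and $\rho_d\le c$. With probability at least $1-\exp(-t)$, cross-fold MRI satisfies*
$$\|\Pi\hat w\|\le C\rho_{d_s},\qquad \|\hat w-w^*\|\le C\rho_d .$$

The condition $\kappa\ell^2\le1$ is automatic if $k=0$. It is also automatic if $n\gamma\ge2$, because $(k/E)\ell^2<2$.

*Proof.* In calculations with clean panels, we keep only the rows indexed by $V$. Let $M$ have rows $m_e^\top$, and put $Z^{(j)}=X^{(j)}-M$ and $\lambda=\sqrt{E\gamma}$.

Let $\mathcal C\subseteq\mathbb R^V$ be spanned by the all-ones vector and the columns of $M$. Its dimension is at most $d_s+1$. For $J\subseteq V$, let $D_J$ be the coordinate projector onto $J$, and let $P_J$ be the orthogonal projector onto $D_J\mathcal C$.

Fix a clean panel $T$. Let $O$ be an orthonormal basis of the column space of $H_TM$, and put $F=O^\top M$. Then $F^\top F=M^\top H_TM$. By (A3), $F$ has $d_s$ rows, row space $S$, and least singular value at least $\lambda$.

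We have $H_T=OO^\top+(D_T-P_T)$ and $(D_T-P_T)M=0$. Therefore
$$X^{(j)\top}H_TX^{(l)}=A_j^\top A_l+N_{jl}, \tag{2}$$
where
$$A_j=F+O^\top Z^{(j)},\qquad N_{jl}=Z^{(j)\top}(D_T-P_T)Z^{(l)} .$$

Take $j\ne l$ and a fixed $d\times p$ matrix $\Lambda$ with $\|\Lambda\|\le2$ and $d_s<p\le d$. By Lemma A.2, with probability at least $1-\frac13\exp(-t)$, all clean panels satisfy
$$\|O^\top Z^{(j)}\Lambda\|,\ \|O^\top Z^{(l)}\Lambda\|\le C\lambda\rho_p,\qquad \|\Lambda^\top N_{jl}\Lambda\|\le\beta_p\le C\lambda^2\rho_p . \tag{3}$$
The last inequality uses $\rho_p\le1$ and $\kappa\ell\le\sqrt\kappa$.

*Step 1: the subspace.* Apply (3) to folds 1 and 2 with $\Lambda=I$. For small $c$, both $A_1$ and $A_2$ have least singular value at least $\lambda/2$. Hence $A_1^\top A_2$ has exactly $d_s$ nonzero singular values, each at least $\lambda^2/4>2\beta_d$. By Weyl's inequality, $\Pi_T$ has rank $d_s$.

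The definition of $\Pi_T$ gives $\|(I-\Pi_T)\Gamma_T\|\le\beta_d$, so $\|(I-\Pi_T)A_1^\top A_2\|\le2\beta_d$. Multiplying by the pseudoinverse of $A_2$ gives $\|(I-\Pi_T)A_1^\top\|\le4\beta_d/\lambda$. Thus $\|(I-\Pi_T)F^\top\|\le C\lambda\rho_d$.

Since $\Pi=F^\top(FF^\top)^{-1}F$ and the two projectors have equal rank,
$$\|\Pi_T-\Pi\|=\|(I-\Pi_T)\Pi\|\le C\rho_d .$$
Lemma 4.1 gives $\|\hat\Pi-\Pi\|\le C\rho_d\le1/2$. In particular, $\hat\Pi$ has rank $d_s$.

*Step 2: the pilot.* Let $\hat\Sigma_T$ and $\hat m_T$ be the averages of $xx^\top$ and $xy$ over fold 1 of $T$, and let $\Sigma_T=\mathbb E\hat\Sigma_T$. The two parts of (A3) imply $E\gamma\le K^2|T|$. Lemma A.3 therefore shows that, with probability at least $1-\frac13\exp(-t)$, all clean panels satisfy
$$\|\Sigma_T\|\le C,\qquad \|\hat\Sigma_T-\Sigma_T\|+\|\hat m_T-\bar m_T\|\le C\rho_d .$$
Together with (A2) and Step 1, this gives $v^\top\hat\Sigma_Tv\ge K^{-2}/2$ for unit $v\in\ker\hat\Pi$.

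We have $\|\bar m_T\|\le K$ by (A3). Also $\|w^*\|\le K$ by (A2), since $\mathbb E(w^{*\top}x)^2\le\mathbb Ey^2\le1$. Put $\tilde w=(I-\hat\Pi)w^*$. The normal equation $\Pi^\perp(\Sigma_Tw^*-\bar m_T)=0$ then yields
$$\|(I-\hat\Pi)(\hat\Sigma_T\tilde w-\hat m_T)\|\le C\rho_d .$$
The same expression vanishes at $w_T$, so $\|w_T-\tilde w\|\le C\rho_d$. Since $\|\tilde w-w^*\|\le C\rho_d$, Lemma 4.1 gives
$$\|w_0-w^*\|\le C\rho_d . \tag{4}$$

*Step 3: the correction.* Condition on folds 1 and 2 and on all data outside $V$. This fixes $\hat U$ and $w_0$, and it leaves the law of $(Z^{(3)},Z^{(4)})$ unchanged.

The map $\Pi\hat U:\mathbb R^{d_s}\to S$ is invertible, with least singular value at least $1/2$. So there is a unique $q^\circ$ such that
$$w^\circ=w_0+\hat Uq^\circ\in S^\perp .$$
It satisfies $\|q^\circ\|\le2\|\Pi w_0\|$, and hence $\|w^\circ\|\le3\|w_0\|$.

Apply (3) to folds 3 and 4 with $\Lambda=[\hat U,\ w^\circ/\|w^\circ\|]$, using a zero last column if $w^\circ=0$. Now $p=d_s+1$, so the ambient dimension has dropped out. The square matrices $B_j=A_j\hat U$, for $j=3,4$, have least singular value at least $\lambda/4$. Because $Fw^\circ=0$, identity (2) turns (1) into
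$$\big(B_3^\top B_4+\hat U^\top N_{34}\hat U\big)(q-q^\circ)=-B_3^\top O^\top Z^{(4)}w^\circ-\hat U^\top N_{34}w^\circ .$$

Multiply by $(B_3^\top B_4)^{-1}$. The matrix on the left becomes the identity plus a matrix of norm at most $1/2$. The solution is therefore unique, and
$$\|q_T-q^\circ\|\le\frac8\lambda\|O^\top Z^{(4)}w^\circ\|+\frac{32}{\lambda^2}\|\hat U^\top N_{34}w^\circ\|\le C\rho_{d_s}\|w_0\| .$$
By Lemma 4.1,
$$\|\Pi\hat w\|\le\|\hat w-w^\circ\|\le C\rho_{d_s}\|w_0\| . \tag{5}$$

Finally, (4) gives $\|w_0\|\le C$ and $\|w^\circ-w^*\|\le3\|w_0-w^*\|\le C\rho_d$. Both claims follow. ∎

**Remark.** Inequality (5) holds for any pilot computed from folds 1 and 2. Thus the removal of spurious features does not depend on the training loss.

### 5.2 Minimax Regret

**Theorem 5.2.** *Let $n\ge4$, $0<\gamma\le1$ and $R\ge1$. Suppose that one of the following holds:*

- *$k=0$ and $E>d_s$;*
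- *$E\ge C_1(d_s+k)$ and $\kappa\ell^2\le1$.*

*Then, up to factors depending only on $K$,*
$$\mathfrak R\asymp\min\Big\{1,\ d\tau+R\sqrt{d_s\tau+\kappa}\Big\}.$$

*Proof of the upper bound.* For $\|w-w^*\|\le1$, expanding the square and applying Cauchy–Schwarz gives
$$\operatorname{Reg}(w)\le C\big(\|w-w^*\|^2+R\|\Pi w\|+R^2\|\Pi w\|^2\big).$$
If $d\tau+R\sqrt{d_s\tau+\kappa}$ is below a small constant, apply Theorem 5.1 with $t=2$. Otherwise use $w=0$, whose regret is at most $1/2$. ∎

*Proof of the lower bound.* We use the Gaussian model of Rosenfeld et al. (2021). Let $y$ be uniform on $\{\pm1\}$, and let
$$x=ym_e+\mathcal N(0,I_d),\qquad m_e=a+\sqrt{2\gamma}\,Ub_e .$$
Here $\|a\|=1$, the columns of $U$ are an orthonormal basis of $S$, and $b_e\in\mathbb R^{d_s}$.

*Step 1: admissible designs.* Call $(b_e)$ *good* if $\sum_eb_eb_e^\top\preceq2EI$ and, for every panel,
$$\sum_{e\in T}(b_e-\bar b_T)(b_e-\bar b_T)^\top\succeq\tfrac E2I .$$
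Since $|T|\ge E/2$, a good design has $\sum_{e\in T}m_em_e^\top\preceq18|T|I$. Hence (A1)–(A3) hold with $K=5$.

Suppose $E\ge C_1(d_s+k)$, and draw the $b_e$ independently and uniformly from $\{\pm1\}^{d_s}$. For large $C_1$, with probability at least $0.99$,
$$\tfrac E2I\preceq\sum_{e\in J}(1,b_e)(1,b_e)^\top\preceq2EI\qquad\text{whenever }|J|\ge E-8k . \tag{6}$$
This follows from Bernstein's inequality, a net and a union bound, because the logarithm of the number of such $J$ is an arbitrarily small multiple of $E$. A design satisfying (6) is good.

*Step 2: regret controls both errors.* Put $a_\perp=\Pi^\perp a$, so that $w^*=a_\perp/(1+\|a_\perp\|^2)$. Consider the test environments with $\Pi x=\pm Ryv$, where $v\in S$ is a unit vector parallel to $\Pi w$. They give
$$\operatorname{Reg}(w)\ge\tfrac12\|w-w^*\|^2+R\|\Pi w\|\,|1-a_\perp^\top w| .$$
Since $a_\perp^\top w^*\le1/2$, it follows that
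$$\operatorname{Reg}(w)\le\tfrac1{200}\quad\Longrightarrow\quad\|w-w^*\|\le\tfrac1{10}\ \text{ and }\ \operatorname{Reg}(w)\ge\tfrac25R\|\Pi w\| . \tag{7}$$

*Step 3: two families.* Write $\mathbb R^d=\mathbb R^{d_i}\oplus\mathbb R^{d_s}$, and let $\mathbf e_1$ denote the first basis vector of either summand. For $\|\Theta\|_F\le1/10$, let
$$U=\begin{pmatrix}\Theta\\ I\end{pmatrix}(I+\Theta^\top\Theta)^{-1/2}.$$
By the binomial series, this map is Lipschitz in Frobenius norm with an absolute constant.

**Family A** has $\Theta=\mathbf e_1\theta^\top$ with $\theta\in\mathbb R^{d_s}$, and $a=(\mathbf e_1,0)$. For $w=(w_1,w_2)$,
$$a^\top w^*_\theta=\frac1{2+\|\theta\|^2},\qquad \|\Pi_\theta w\|\ge\tfrac12\|(a^\top w)\theta+w_2\| .$$
If $w$ has regret at most $1/200$ under both $\theta$ and $\theta'$, then $a^\top w\ge1/3$. In that case $\|\Pi_\theta w\|+\|\Pi_{\theta'}w\|\ge\|\theta-\theta'\|/6$. By (7), every $w$ therefore satisfies
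$$\max\{\operatorname{Reg}_\theta(w),\operatorname{Reg}_{\theta'}(w)\}\ge c\min\{1,R\|\theta-\theta'\|\}. \tag{8}$$

**Family B** has $\Theta=\theta\mathbf e_1^\top$ with $\theta\in\mathbb R^{d_i}$, and $a=(0,\mathbf e_1)$. Here
$$w^*_\theta=\frac{(-\theta,\ \|\theta\|^2\mathbf e_1)}{1+2\|\theta\|^2}.$$
Thus $\|w^*_\theta-w^*_{\theta'}\|\ge\|\theta-\theta'\|/2$, and every $w$ satisfies
$$\max\{\operatorname{Reg}_\theta(w),\operatorname{Reg}_{\theta'}(w)\}\ge c\|\theta-\theta'\|^2 . \tag{9}$$

*Step 4: information.* Average over the random signs. In each environment the sample mean of $xy$ is sufficient. After subtracting $a$ and multiplying by $\sqrt n$, it becomes $\xi=hUb_e+\mathcal N(0,I)$, where $h^2=2n\gamma$. Its density relative to the standard Gaussian is
$$\prod_j\exp(-h^2/2)\cosh(hu_j^\top\xi),$$
where the $u_j$ are the columns of $U$.

Let $\varphi(s)=\mathbb E\log\cosh(h^2s+hg)$ for a standard normal $g$. Since $\tanh$ is odd, bounded by $1$ and $1$-Lipschitz, we have $|\varphi'|\le\min\{h^2,h^4\}$ on $[-1,1]$.

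Under $U$, we have $\mathbb E\log\cosh(hu_j^\top\xi)=\varphi(1)$. For another basis $U'$, Jensen's inequality over the signs other than the $j$th gives $\mathbb E\log\cosh(hu_j'^\top\xi)\ge\varphi(u_j'^\top u_j)$. Summing over columns and environments,
$$\mathrm{KL}\le\tfrac E2\min\{h^2,h^4\}\,\|U-U'\|_F^2\le C\|\theta-\theta'\|^2/\tau .$$

Let $p$ be the dimension of $\theta$, and put $r=c\min\{1,\sqrt{p\tau}\}$. The ball of radius $r$ contains at least $4^p$ points at mutual distance at least $r/4$. For small $c$, their pairwise divergences are at most $p/10$. By Fano's inequality, every test among them has average error at least
$$1-\frac{p/10+\log2}{p\log4}>0.42 .$$
Discarding the designs that are not good costs at most $0.01$. By (8) and (9),
$$\mathfrak R\ge c\min\{1,R\sqrt{d_s\tau}\},\qquad \mathfrak R\ge c\min\{1,d_i\tau\}. \tag{10}$$

If $k=0$ and $d_s<E<C_1d_s$, use instead a fixed design with $\sum_eb_e=0$ and $\sum_eb_eb_e^\top=EI$. The divergence is then $nE\gamma\|U-U'\|_F^2$, which gives (10) with $\tau_0=1/(nE\gamma)$ in place of $\tau$. If $n\gamma\ge1$, then $\tau\le2\tau_0$. Otherwise $d_s\tau_0\ge1/C_1$, and $\mathfrak R\ge c$. So (10) holds in this case too.

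*Step 5: invalid environments.* Let $k\ge1$, and start from a design satisfying (6). In $6k$ marked environments, replace $b_e$ by $\pm\sqrt{E/(4k)}\,\mathbf e_1$, using each sign $3k$ times. In the others, set the first coordinate to zero.

Every panel contains at least $k$ marked environments of each sign and at least $E-8k$ unmarked ones. Hence, for every vector $v=(v_1,v_{-1})$ and scalar $s$,
$$\sum_{e\in T}(v^\top b_e-s)^2\ge\tfrac E2v_1^2+\tfrac E2\|v_{-1}\|^2 .$$
Also $\sum_e(v^\top b_e)^2\le\frac32Ev_1^2+2E\|v_{-1}\|^2$. The design is therefore good.

In Family A, compare $\theta=0$ with $\theta=r\mathbf e_1$, where $r=c\min\{1,\sqrt\kappa\}$. Only the first column of $U$ changes, so unmarked environments have the same law under both. By Pinsker's inequality, the two laws $P,P'$ of a marked dataset have total variation distance $\delta\le Cr/\sqrt\kappa\le1/60$.

We now use the mixing construction of Chen et al. (2018). Replace each marked dataset independently with probability $\delta/(1+\delta)$. Draw the replacement from $(P'-P)_+/\delta$ under the first hypothesis, and from $(P-P')_+/\delta$ under the second. The observed data then have the same law under both hypotheses.

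By Markov's inequality, more than $k$ datasets are replaced with probability at most $0.1$. Conditional on any replacement set of size at most $k$, the instance is admissible. So every test errs with probability at least $0.4$ on some admissible instance, and (8) gives $\mathfrak R\ge c\min\{1,R\sqrt\kappa\}$.

Combine this with (10), noting that $\min\{1,d_s\tau\}\le\min\{1,R\sqrt{d_s\tau}\}$. ∎

**Remark.** For $k=0$, the number of environments necessary and sufficient for a small regret $\varepsilon$ is of order
$$d_s+\Big(\frac d\varepsilon+\frac{R^2d_s}{\varepsilon^2}\Big)\Big(\frac1{n\gamma}+\frac1{n^2\gamma^2}\Big).$$
The original theorem accounts for the first term. The lower bound applies to all estimators, including those that use covariances or higher moments.

### 5.3 Minimal Example: $d_s=1$, $k=0$

We now show that an accurate subspace estimate cannot replace the correction step. For labels $\pm1$, a *project-then-fit* method computes a line $\hat S$ and returns the pooled least-squares fit on $\hat S^\perp$. The line may be any function of the data that is unchanged when every $x$ is replaced by $x+ya'$ for a common vector $a'$. Examples are ISR-Mean with a least-squares fit, and hard-constraint MRI-v1 with two environments.

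**Theorem 5.3.** *Let $d_s=1$, $k=0$, $E\ge2$, $\gamma\le c$ and $d\tau\le c$. For every project-then-fit method, there is an instance satisfying (A1)–(A3) on which, with probability at least $1/3$, its output $w$ has*
$$\|\Pi w\|\ge c\,d\tau,\qquad \operatorname{Reg}(w)\ge c\min\{1,R\,d\tau\}.$$

*Proof.* In Family B, the line $S$ is spanned by $u_\theta=(\theta,1)/\sqrt{1+\|\theta\|^2}$, and $\|\Pi_\theta-\Pi_{\theta'}\|\ge c\|\theta-\theta'\|$. Let $\hat\Pi$ project onto $\hat S$. Apply the Fano argument of Step 4 with $p=d-1$. When $E<C_1$, use its fixed-design version, noting that $d\tau\le c$ forces $n\gamma\ge1$.

We obtain $\theta$, a good design and an absolute constant $c_2>0$ such that, with probability at least $0.41$,
$$\|(I-\hat\Pi)u_\theta\|=\|\hat\Pi-\Pi_\theta\|\ge c_2\sqrt{d\tau}.$$

Replace $a$ by $u_\theta$, which does not change the law of $\hat S$. For $\gamma\le1/16$, the pooled moment is now $\bar m=\alpha u_\theta$ with $1/2\le\alpha\le3/2$. The pooled second moment satisfies $I\preceq\Sigma\preceq CI$. By Lemma A.3, with probability at least $0.95$, the empirical moments satisfy
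$$\tfrac12I\preceq\hat\Sigma\preceq CI,\qquad \|\hat m-\bar m\|\le\delta:=C\sqrt{\gamma d\tau}.$$

On both events, $g=\|(I-\hat\Pi)\hat m\|$ is at least $c_2\sqrt{d\tau}/4$ for small $\gamma$. The normal equations give $\|w\|\le2g$ and $w^\top\hat m\ge g^2/C$. Therefore, again for small $\gamma$,
$$\tfrac32\|\Pi w\|\ge w^\top\bar m\ge g^2/C-2g\delta\ge c\,d\tau .$$
The regret bound follows from (7). ∎

**Remark.** Hold $d\tau=\varepsilon$ at a small constant and let $d$ grow. Every project-then-fit method keeps a spurious weight bounded away from zero in the worst case. The spurious weight of cross-fold MRI is $O(d^{-1/2})$. With $R=1/\varepsilon$ and $d\ge\varepsilon^{-3}$, the respective regrets are $\Omega(1)$ and $O(\varepsilon)$.

## 6 Discussion

**Limitations.** Like the theorem they extend, our results concern linear mixing and linear predictors. The finite-sample bounds add sub-Gaussian tails and bounded labels, and regret is measured in square loss. For $k>0$, consensus multiplies the running time by $E^{O(k)}$, so we obtain polynomial time only for bounded $k$. Theorem 5.1 applies down to $E=d_s+2k+1$, but for $k>0$ our matching lower bound needs a constant factor more environments. We do not treat $n<4$ or $\kappa\ell^2>1$.

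**Subspace error as a measure of invariance.** Errors inside the invariant subspace cost risk quadratically. Spurious weight costs risk linearly, and the test environment amplifies it. Subspace distance does not separate these two errors, and their optimal rates involve different dimensions. A method can therefore estimate the spurious subspace at the optimal rate and still be far from optimal out of distribution.

## A Concentration over All Clean Panels

We use standard facts from Vershynin (2018, Sections 2.6–2.8 and 4.4). Let $\xi_1,\dots,\xi_N$ be independent and centered, and let $u\ge1$. Each of the following holds with probability at least $1-2\exp(-u)$:
$$\Big|\sum_j\xi_j\Big|\le C\sqrt{u\sum_j\|\xi_j\|_{\psi_2}^2}\qquad\text{(Hoeffding)},$$
$$\Big|\sum_j\xi_j\Big|\le C\max_j\|\xi_j\|_{\psi_1}\big(\sqrt{Nu}+u\big)\qquad\text{(Bernstein)}.$$
The sub-exponential norm satisfies $\|\xi\xi'\|_{\psi_1}\le\|\xi\|_{\psi_2}\|\xi'\|_{\psi_2}$. For a matrix with at most $p$ rows and columns, a net turns bounds on fixed unit vectors into an operator norm bound, with $u$ replaced by $u+Cp$.

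A union bound over clean panels would replace $k$ by $k\ell$ in our rates. The next lemma avoids this loss by a counting argument in the style of Clarkson and Shor (1989).

**Lemma A.1.** *Let $\Phi(J)$, for $J\subseteq V$, be random variables with $\Phi(J\cup J')\le\Phi(J)+\Phi(J')$ for disjoint $J,J'$. Suppose that $\mathbb P(\Phi(J)>s)\le\delta$ for every subset $J$ of a clean panel. Then*
$$\mathbb P\Big(\max_{T\text{ clean}}\Phi(T)>2s\Big)\le2^{k+1}\delta .$$

*Proof.* Count the sets $J$ that lie in some clean panel and have $\Phi(J)>s$. The expected count is at most $2^{|V|}\delta$. If $\Phi(T)>2s$, then at least one member of each complementary pair $\{J,T\setminus J\}$ is counted. The count is then at least $2^{|V|-k-1}$. Apply Markov's inequality. ∎

**Lemma A.2.** *Use the notation of the proof of Theorem 5.1. Fix $j\ne l$ and a $d\times p$ matrix $\Lambda$ with $\|\Lambda\|\le2$ and $p>d_s$. Put $Y=Z^{(j)}\Lambda$ and $Y'=Z^{(l)}\Lambda$. For large enough $C_0$, with probability at least $1-\frac13\exp(-t)$, every clean panel satisfies*
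$$\|P_TY\|,\ \|P_TY'\|\le C\sqrt{\frac{p+k+t}{n}},\qquad \|Y^\top(D_T-P_T)Y'\|\le\beta_p .$$

*Proof.* The rows of $Y$ and $Y'$ are independent and centered. By (A1), their projections on unit vectors have $\psi_2$ norm at most $C/\sqrt n$.

For fixed $J$, the projector $P_J$ has rank at most $p$. Hoeffding's inequality and a net give $\|P_JY\|\le C\sqrt{(p+u)/n}$, except with probability $2\exp(-u)$.

The function $J\mapsto\|P_JY\|$ is subadditive. Indeed, for disjoint $J,J'$, a unit vector in $D_{J\cup J'}\mathcal C$ is the sum of a vector in $D_J\mathcal C$ and a vector in $D_{J'}\mathcal C$, each of norm at most one. Lemma A.1 with $u=C(k+t)$ gives the first claim for $Y$, and likewise for $Y'$.

For the second claim, write
$$Y^\top(D_T-P_T)Y'=Y^\top Y'-Y^\top D_{V\setminus T}Y'-(P_TY)^\top(P_TY').$$
For fixed $J$, Bernstein's inequality and a net give
$$\|Y^\top D_JY'\|\le\frac Cn\Big(\sqrt{|J|(p+u)}+p+u\Big),$$
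except with probability $2\exp(-u)$. Apply this to $J=V$ with $u=Ct$. Apply it also to each of the at most $\exp(k\ell)$ sets of size $k$, with $u=Ct+k\ell$. The first claim bounds the remaining term. The three bounds sum to at most $\beta_p$. ∎

**Lemma A.3.** *Let $\hat\Sigma_T$ and $\hat m_T$ average $xx^\top$ and $xy$ over $n'$ prespecified samples from each environment of $T$. Put $N=n'(E-2k)$ and $u=d+k+t$. Every clean panel has $\|\Sigma_T\|\le C$. With probability at least $1-\frac13\exp(-t)$, every clean panel also satisfies*
$$\|\hat\Sigma_T-\Sigma_T\|+\|\hat m_T-\bar m_T\|\le C\big(\sqrt{u/N}+u/N\big).$$

*Proof.* Put $\nu=x-ym_e$, and let $v$ be a unit vector. The inequality $(v^\top x)^2\le2(v^\top\nu)^2+2(v^\top m_e)^2$, together with (A1) and (A3), gives $\|\Sigma_T\|\le C$. Moreover,
$$(v^\top x)^2=(v^\top\nu)^2+(v^\top m_e)\,v^\top(xy+y\nu).$$
After centering, the first term has $\psi_1$ norm at most $C$, and the second has $\psi_2$ norm at most $C|v^\top m_e|$.

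Let $J$ be a subset of a clean panel. It contributes at most $N$ samples, and $n'\sum_{e\in J}(v^\top m_e)^2\le K^2N$ by (A3). Bernstein's and Hoeffding's inequalities, with a net, bound the norm of the centered sum of $xx^\top$ over $J$ by $C(\sqrt{Nu}+u)$. The failure probability is at most $2^{-k-1}\exp(-t)/6$. Hoeffding's inequality gives the same bound for the centered sum of $xy$.

Both norms are subadditive in $J$. Apply Lemma A.1 and divide by $N$. ∎
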